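\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{{\rm d}}
\newcommand{\ox}{\bar x}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dn}{\downarrow}
\newcommand{\e}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf PENALTY METHODS IN ARBITRARY NORMS AND QUADRATIC CONVERGENCE\\ TO APPROXIMATE STATIONARY SOLUTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
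We study the minimization of a function subject to $F(x)\in X$, where $X$ is any closed set and infeasibility is measured in any norm. For the Euclidean norm, Mohammadi gave a penalty method that finds an $\e$-approximate directional stationary solution in $O(\e^{-2})$ iterations, with a constant depending on a penalty parameter of order $\e^{-2}$. We give a method whose iterates, for every norm, converge R-quadratically to such a solution. No constraint qualification, growth condition, convexity or Clarke regularity is needed. With derivatives up to order $\nu$, the method comes within distance $\eta$ of its limit after $O(\e^{-1-2/\nu})+\log_{\nu+1}\log_2(1/\eta)$ evaluations, the dependence on the penalty parameter included. For Fr\'echet smooth norms and objectives with the descent property, the iterates themselves become approximately stationary, and the modulus of smoothness of the norm enters only the double logarithm. For every other norm, no deterministic method can guarantee this, and the double logarithm is optimal. We also determine all norms on $\R^m$ for which semi-differentiability of the distance function is equivalent to geometric derivability of the set, an equivalence known for smooth norms. They are exactly the norms whose dual unit ball has no face of dimension $1,\dots,m-2$.}

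\section{Introduction}
A penalty method trades the constraint in the problem
\begin{equation}\label{P}
\mbox{minimize}\;\;\varphi(x)\quad\mbox{subject to}\;\;F(x)\in X
\end{equation}
for a term in the objective that grows with $p(F(x))$, where $p$ is the distance to the closed set $X\subset\R^m$. This requires a choice of norm. In nonlinear programming, where $X=\R^l_-\times\{0\}^{m-l}$, the squared Euclidean distance gives the quadratic penalty, and the $\ell_1$ distance gives the exact penalty function
\[
\varphi(x)+\rho\sum_{i\le l}\max\{F_i(x),0\}+\rho\sum_{i>l}|F_i(x)|.
\]
Without convexity, one can only expect to compute approximate stationary points of such functions. Mohammadi \cite{M} used them to define approximate stationary solutions of \eqref{P}. These are the points $x$ such that $p(F(x))\le\e$ and, for some $\lambda\ge0$, the function $\varphi+\lambda\,p\circ F$ decreases at rate at most $\e$ in every direction from $x$. The notion is directional, so it remains meaningful without Clarke regularity.

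Two results are central in \cite{M}. First, for the Euclidean norm, a descent method applied to the quadratic penalty from a feasible point finds such a solution in $O(\e^{-2})$ iterations \cite[Theorem~4.8]{M}. The constant in this estimate depends on the penalty parameter, which \cite[Theorem~4.6]{M} takes of order $\e^{-2}$. When this is counted, the argument gives the order $\e^{-4}$, as is usual for the quadratic penalty; compare \cite{GG}. Second, for a Fr\'echet smooth norm, $p$ is semi-differentiable exactly when $X$ is geometrically derivable \cite[Theorem~2.12]{M}. Both proofs depend on the smoothness of the norm.

In this paper we strengthen the first result and find the exact range of validity of the second. Our method minimizes Taylor models of order $\nu\ge1$ of a penalty function, plus a regularization that contains an \emph{unsquared} norm. After the first short step, the weight of the regularization is raised slightly at each iteration. Theorem~\ref{main} shows that, for every norm and every closed set, the iterates converge to an approximate stationary solution $\ox$ and
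\begin{equation}\label{rate}
\|x_{K+j}-\ox\|\le R\,2^{-(\nu+1)^j}\quad(j\ge0),\qquad\mbox{where }K=O(\e^{-1-2/\nu})\mbox{ and }R=O(1).
\end{equation}
The constants are explicit and hide no penalty parameter. Thus $K$ is $O(\e^{-3})$ for $\nu=1$, $O(\e^{-2})$ for $\nu=2$, and $O(\e^{-5/3})$ for $\nu=3$. These exponents are known for KKT points of smooth nonlinear programs \cite{BGMST}. What is new is that they hold for directional stationarity in the generality of \eqref{P}, and that they bound the time at which convergence of order $\nu+1$ begins, with no regularity assumption at the limit. We count evaluations of the data, and our subproblems are more expensive than those in \cite{M}; see Remark~\ref{compare}.

Section~\ref{s2} collects the tools we need and characterizes the norms for which derivability and semi-differentiability are equivalent. Section~\ref{s3} introduces the penalty function and its models. In Section~\ref{s4} we prove \eqref{rate}, show that finite termination can be guaranteed precisely for smooth norms, and prove that the order of convergence is optimal.

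\section{Variational analysis of distance functions}\label{s2}
Our terminology follows \cite{RW}. The space $\R^n$ carries the Euclidean norm $\|\cdot\|$. The space $\R^m$ carries an arbitrary norm $N$, with dual unit ball $\mathbb B^\circ:=\{\xi\mid\la\xi,v\ra\le N(v)\mbox{ for all }v\}$. We call $N$ \emph{smooth} if it is Fr\'echet differentiable off the origin. For a nonempty closed set $X\subset\R^m$, put
\[
p(x):=\min_{y\in X}N(x-y),\qquad P(x):=\{y\in X\mid N(x-y)=p(x)\}.
\]
The tangent cone $T_X(y)$ at $y\in X$ consists of all limits of $(y_k-y)/t_k$ with $y_k\in X$ and $t_k\dn0$. The set $X$ is \emph{geometrically derivable at $y$} if for every $u\in T_X(y)$ it contains points $y+tu+o(t)$ for all small $t>0$. It is \emph{geometrically derivable} if this holds at each of its points. The \emph{subderivative} of a function $f$ that is finite at $x$ is
\[
\sd f(x)(w):=\liminf_{t\dn0,\;w'\to w}\frac{f(x+tw')-f(x)}{t},
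\]
and $f$ is \emph{semi-differentiable} at $x$ if this is a finite full limit for every $w$. For a Lipschitz function such as $p$, one may fix $w'=w$.

At points of $X$, the argument of \cite[Theorem~2.12]{M} works for any norm. We recall it briefly.

\begin{Lemma}[\bf points of the set]\label{inside}
Let $y\in X$. Then $p$ is semi-differentiable at $y$ if and only if $X$ is geometrically derivable at $y$.
\end{Lemma}
\begin{proof}
The quotient $p(y+tw)/t$ is the distance from $w$ to $(X-y)/t$. This set contains $0$, so its nearest points to $w$ stay bounded. Hence the lower limit of the quotient is $\min\{N(w-u)\mid u\in T_X(y)\}$. Under derivability, the upper limit is at most $N(w-u)$ for each $u\in T_X(y)$, and so the limit exists. Conversely, if the limit exists for $w\in T_X(y)$, then $p(y+tw)=o(t)$, which is derivability.
\end{proof}

For $v\ne0$, the convex subdifferential $\partial N(v)=\{\xi\in\mathbb B^\circ\mid\la\xi,v\ra=N(v)\}$ is a face of $\mathbb B^\circ$. Here a face is a convex extreme subset, not necessarily exposed. We write
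\[
\sigma_v(u):=\sd N(v)(u)=\max_{\xi\in\partial N(v)}\la\xi,u\ra .
\]
The set $\partial\sigma_v(u)=\{\xi\in\partial N(v)\mid\la\xi,u\ra=\sigma_v(u)\}$ is again a face of $\mathbb B^\circ$.

\begin{Lemma}[\bf faces of the dual ball]\label{faces}
The ball $\mathbb B^\circ$ has no face of dimension $1,\dots,m-2$ if and only if $\partial\sigma_v(u)$ is a singleton whenever $u,v\neq0$ and $\sigma_v(u)=0$.
\end{Lemma}
\begin{proof}
Since $\sigma_v(sv)=sN(v)$ for all real $s$, any such $u,v$ are linearly independent. The face $\partial\sigma_v(u)$ therefore has dimension at most $m-2$, which proves necessity.

Conversely, let $E$ be a face with $1\le\dim E\le m-2$, and let $\xi_0$ be a relative interior point of $E$. It is a boundary point of $\mathbb B^\circ$, so $\xi_0\in\partial N(v)$ for some $v$ with $N(v)=1$. A linear function maximized over $E$ at $\xi_0$ is constant on $E$, so $E\subset\partial N(v)$. The point $\xi_0$ is not interior to $\partial N(v)$ relative to the hyperplane $H:=\{\xi\mid\la\xi,v\ra=1\}$, since otherwise the face $E$ would have dimension $m-1$. Thus some linear function $\la\cdot,u_0\ra$, nonconstant on $H$, attains its maximum over $\partial N(v)$ at $\xi_0$. The vector $u:=u_0-\la\xi_0,u_0\ra v$ is nonzero, $\sigma_v(u)=0$, and $E\subset\partial\sigma_v(u)$.
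\end{proof}

\subsection{Semi-differentiability for nonsmooth norms}

\begin{Theorem}[\bf norms for which derivability characterizes semi-differentiability]\label{norms}
For a norm $N$ on $\R^m$, the following assertions are equivalent.
\begin{itemize}
\item[(1)] The dual unit ball has no face of dimension $1,\dots,m-2$.
\item[(2)] For every nonempty closed $X$, every $x\notin X$ and every $w\in\R^m$,
\begin{equation}\label{formula}
\sd p(x)(w)=\inf\{\sigma_{x-y}(w-u)\mid y\in P(x),\ u\in T_X(y)\}.
\end{equation}
\item[(3)] For every nonempty closed $X$, the function $p$ is semi-differentiable on $\R^m$ if and only if $X$ is geometrically derivable.
\item[(4)] The function $p$ is semi-differentiable on $\R^m$ whenever $X$ is a compact embedded $C^1$ arc.
\end{itemize}
\end{Theorem}
\begin{proof}
(1)$\Rightarrow$(2). Let $y\in P(x)$ and $y+t_ku_k\in X$, with $t_k\dn0$ and $u_k\to u$. Then
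\begin{equation}\label{upper}
\frac{p(x+t_kw)-p(x)}{t_k}\le\frac{N(x-y+t_k(w-u_k))-N(x-y)}{t_k}\longrightarrow\sigma_{x-y}(w-u).
\end{equation}
This proves ``$\le$'' in \eqref{formula}, for any norm.

For the opposite inequality, take $t_k\dn0$ along which the difference quotients tend to $\sd p(x)(w)$, and take $y_k\in P(x+t_kw)$. Passing to a subsequence, we have $y_k\to y\in P(x)$. Put $v:=x-y$ and $u_k:=(y_k-y)/t_k$. If a subsequence of $u_k$ converges to some $u$, then $u\in T_X(y)$ and \eqref{upper} holds with equality, so $\sd p(x)(w)=\sigma_v(w-u)$.

Otherwise $s_k:=N(y_k-y)$ satisfies $s_k\to0$ and $t_k/s_k\to0$. We may assume that $e_k:=(y_k-y)/s_k\to e$, where $e\in T_X(y)$ and $e\ne0$. As $p$ is Lipschitz continuous,
\[
\sigma_v(-e)=\lim_k\frac{N(v-s_ke_k+t_kw)-N(v)}{s_k}=\lim_k\frac{p(x+t_kw)-p(x)}{s_k}=0 .
\]
Choose $\xi_k\in\partial N(x-y_k)$. Along a further subsequence, $\xi_k\to\xi\in\partial N(v)$. From
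\[
\la\xi_k,v-s_ke_k\ra=N(x-y_k)\ge N(v)\ge\la\xi_k,v\ra
\]
we get $\la\xi,-e\ra\ge0=\sigma_v(-e)$, so $\xi\in\partial\sigma_v(-e)$. By Lemma~\ref{faces}, the convex function $\sigma_v$ is differentiable at $-e$ with gradient $\xi$. Consequently
\[
\sigma_v(w-se)=s\big[\sigma_v(-e+w/s)-\sigma_v(-e)\big]\to\la\xi,w\ra\qquad\mbox{as }s\to\infty .
\]
Since $se\in T_X(y)$, the infimum in \eqref{formula} is at most $\la\xi,w\ra$. On the other hand,
\[
p(x+t_kw)=N(x-y_k+t_kw)\ge N(x-y_k)+t_k\la\xi_k,w\ra\ge p(x)+t_k\la\xi_k,w\ra,
\]
so $\sd p(x)(w)\ge\la\xi,w\ra$. This proves \eqref{formula}.

(2)$\Rightarrow$(3). If $X$ is derivable and $x\notin X$, then \eqref{upper} is available for every $u\in T_X(y)$ and \emph{every} sequence $t_k\dn0$. By \eqref{formula}, the upper limit of the difference quotients is then at most their lower limit. Lemma~\ref{inside} covers the points of $X$ and the converse implication.

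(3)$\Rightarrow$(4). A compact embedded $C^1$ arc is geometrically derivable.

(4)$\Rightarrow$(1). Suppose that (1) fails. By Lemma~\ref{faces}, there are $v$ and $u\ne0$ such that $N(v)=1$, $\sigma_v(u)=0$, and $E:=\partial\sigma_v(u)$ contains two distinct points $\xi_+,\xi_-$. We have $\la\xi_\pm,v\ra=1$ and $\la\xi_\pm,u\ra=0$. The vectors $\xi_\pm$ are linearly independent, so there is $a$ with $\la\xi_\pm,a\ra=\pm1$. Pairing with $\xi_\pm$ shows that $v,u,a$ are linearly independent.

The function $\gamma(s):=N(v+su)-1$ is convex and nonnegative, and $\gamma(s)=o(s)$ as $s\dn0$. Define
\[
\chi(s):=\int_0^s\Big(t+\sqrt{\gamma(2t)/t}\Big)\,dt .
\]
The integrand is continuous and increasing, and it tends to $0$ at $0$. Hence $\chi$ is strictly increasing and of class $C^1$, with $\chi'(0)=0$. Integrating over $[s/2,s]$ only gives $\chi(s)\ge\sqrt{s\gamma(s)/2}$. Therefore $\gamma(s)\le2\chi(s)^2/s=o(\chi(s))$.

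Let $\pi(t):=t(1+\sin\ln t)/4$ for $t>0$, and $\pi(0):=0$. This function is $1$-Lipschitz. Put
\[
X:=\{y(s)\mid0\le s\le1\},\qquad y(s):=\big(1+\pi(\chi(s))\big)v+su+\chi(s)a .
\]
Since $|(\pi\circ\chi)'|\le\chi'$, the map $y$ is $C^1$ on $[0,1]$. Its coordinate along $u$ is $s$, so $X$ is a compact embedded $C^1$ arc. Pairing with $\xi_\pm$ gives, for all $t\ge0$,
\[
N(y(s)-ta)\ge1+\pi(\chi(s))+|\chi(s)-t|\ge1+\pi(t).
\]
For $t=\chi(s)$, the triangle inequality gives $N(y(s)-ta)\le1+\pi(t)+\gamma(s)$. Thus $p(0)=1$ and $p(ta)=1+\pi(t)+o(t)$. The difference quotients of $p$ at $0$ in the direction $a$ have lower limit $0$ and upper limit $1/2$, so (4) fails.
\end{proof}

\begin{Remark}[\bf comments on Theorem~\ref{norms}]
A norm is smooth exactly when all nonempty proper faces of $\mathbb B^\circ$ are points. In that case $\sigma_{x-y}$ is linear, and $\sigma_{x-y}(-u)\ge0$ for $y\in P(x)$ and $u\in T_X(y)$ by the optimality of $y$. Hence \eqref{formula} becomes the formula
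\begin{equation}\label{smoothformula}
\sd p(x)(w)=\min_{y\in P(x)}\la\nabla N(x-y),w\ra,\qquad x\notin X,
\end{equation}
of \cite[Theorem~2.12]{M}. For the Euclidean case see \cite[Example~8.53]{RW} and \cite[Proposition~3.8]{M2}, and for earlier work on distance functions in Banach spaces see \cite{Z}.

Condition (1) also holds for \emph{every} norm in the plane. It holds for some nonsmooth norms in each dimension $m\ge3$ as well. For instance, if $\mathbb B^\circ$ is the Euclidean unit ball intersected with $\{|\xi_m|\le1/2\}$, then its proper faces are points and two balls of dimension $m-1$.

The condition fails for $\ell_1$ and $\ell_\infty$ when $m\ge3$, and here the arc can be chosen of class $C^\infty$. In $\R^3$, take $v=(1,1,0)$, $u=(0,0,1)$, $a=(1,-1,0)$ for $\ell_\infty$, and $v=(\frac12,\frac12,0)$, $u=(\frac12,-\frac12,0)$, $a=(0,0,1)$ for $\ell_1$. In both cases $\gamma=0$ on $[0,1]$, so the proof works with $\chi(s)=e^{-1/s}$.
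\end{Remark}

\section{Truncated penalization}\label{s3}
From now on, $N$ is any norm and $X$ is any nonempty closed set. Fix tolerances $\e,\delta>0$ and an integer $\nu\ge1$, and write $r:=\nu+1$. Derivatives of $F:\R^n\to\R^m$ are measured in the operator norms induced by $\|\cdot\|$ and $N$. We assume the following about \eqref{P}.
\begin{itemize}
\item[\bf(A1)] We have $\varphi=\theta+g\circ G$, where $\theta:\R^n\to(-\infty,\infty]$ is lower semicontinuous, $G$ maps $\R^n$ into a Euclidean space, and $g$ is $1$-Lipschitz on that space. The maps $G$ and $F$ are $\nu$ times differentiable, and their $\nu$th derivatives are Lipschitz continuous with constants $L_0>0$ and $L_1\ge0$.
\item[\bf(A2)] We are given a point $x_0$ with $F(x_0)\in X$ and $\varphi(x_0)<\infty$, and a number $\Delta>0$ such that $\varphi(x)>c:=\varphi(x_0)-\Delta$ whenever $p(F(x))\le\delta$.
\end{itemize}
A smooth objective corresponds to $\theta=0$ and $g(t)=t$. The hypotheses of \cite[Theorem~4.8]{M} imply (A1) with $\nu=1$, $\theta=\varphi$ and $g=0$. They include a feasible $x_0$ and a bound $\varphi+\rho_0(p\circ F)^2\ge-M$, which give (A2) for all $\delta\le1$ with $\Delta=\varphi(x_0)+M+\rho_0+1$.

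Let $h:[0,\infty)\to[0,\infty)$ be either the identity or the Huber function
\begin{equation}\label{huber}
h(t)=\frac{t^2}{2\delta}\quad(t\le\delta),\qquad h(t)=t-\frac\delta2\quad(t>\delta).
\end{equation}
In both cases $h$ is $C^1$, strictly increasing and $1$-Lipschitz. Fix $\rho\ge8\Delta/\delta$. Denote by $G_x$ and $F_x$ the Taylor polynomials of order $\nu$ of $G$ and $F$ at $x$. The truncated penalty function and its model at $x$ are
\begin{align*}
f(z)&:=\max\{\varphi(z),c\}+\rho\,h\big(p(F(z))\big),\\
f_x(z)&:=\max\{\theta(z)+g(G_x(z)),c\}+\rho\,h\big(p(F_x(z))\big).
\end{align*}
Both are lower semicontinuous and bounded below by $c$. Moreover, $f_x(x)=f(x)$ and $f(x_0)=c+\Delta$. Put
\[
L:=L_0+\rho L_1,\qquad\Lambda:=L/r!\,.
\]

\begin{Proposition}[\bf the penalty function and its models]\label{models}
Under {\rm(A1)} and {\rm(A2)}, the following assertions hold.
\begin{itemize}
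\item[(1)] If $f(x)\le f(x_0)$, then $p(F(x))\le\delta/2$. If $p(F(z))\le\delta$, then $f(z)=\varphi(z)+\rho h(p(F(z)))$.
\item[(2)] For all $x,x',z\in\R^n$, with $s:=\|x-x'\|$ and $t:=\|z-x'\|$,
\begin{equation}\label{two}
f_x(z)\le f_{x'}(z)+\Lambda\big[(s+t)^r-t^r\big].
\end{equation}
\item[(3)] For all $x,z\in\R^n$,
\begin{equation}\label{one}
f(z)-\Lambda\|z-x\|^r\le f_x(z)\le f(z)+\Lambda\|z-x\|^r .
\end{equation}
\end{itemize}
\end{Proposition}
\begin{proof}
If $f(x)\le f(x_0)$, then $\rho h(p(F(x)))\le\Delta\le\rho\delta/8\le\rho h(\delta/2)$. This gives the first claim of (1), and the second follows from (A2).

For $0\le i\le\nu$, Taylor's theorem applied to $D^iF$ shows that $D^iF_x(x')$ and $D^iF(x')$ differ by at most $L_1s^{r-i}/(r-i)!$. Expanding the polynomial $F_x-F_{x'}$ about $x'$, we obtain
\[
N\big(F_x(z)-F_{x'}(z)\big)\le\sum_{i=0}^{\nu}\frac{L_1s^{r-i}t^i}{(r-i)!\,i!}=\frac{L_1}{r!}\big[(s+t)^r-t^r\big].
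\]
The same estimate holds for $G$ with $L_0$. The functions $g$, $p$, $h$ and $\max\{\cdot,c\}$ are $1$-Lipschitz, so \eqref{two} follows, as does the inequality with $f_x(z)$ and $f_{x'}(z)$ interchanged. Taking $x'=z$ in both gives \eqref{one}.
\end{proof}

\section{Approximate stationary solutions}\label{s4}

\begin{Definition}[\bf approximate stationarity in a given norm]\label{def}
A point $x$ with $\varphi(x)$ finite is an \emph{$(\e,\delta)$-stationary solution} of \eqref{P} if $p(F(x))\le\delta$ and, for some $\lambda\ge0$,
\begin{equation}\label{D1}
\sd(\varphi+\lambda\,p\circ F)(x)(w)\ge-\e\|w\|\qquad\mbox{for all }w\in\R^n .
\end{equation}
\end{Definition}

\begin{Remark}[\bf comments on Definition~\ref{def}]
In \cite[Definition~4.1]{M}, the norm is Euclidean, $X$ is derivable, $\delta=\e$, and \eqref{D1} is written as
\begin{equation}\label{D2}
\sd\varphi(x)(w)+\lambda\,\sd p(F(x))(\nabla F(x)w)\ge-\e\|w\|\qquad\mbox{for all }w\in\R^n .
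\end{equation}
Since $p$ is Lipschitz continuous, $\sd(p\circ F)(x)(w)=\sd p(F(x))(\nabla F(x)w)$. Hence \eqref{D2} always implies \eqref{D1}. The two are equivalent if $\varphi$ is semi-differentiable at $x$, or if $p$ is semi-differentiable at $F(x)$. The latter holds for every derivable $X$ and every norm described in Theorem~\ref{norms}. In particular, the two definitions agree in the setting of \cite{M}.
\end{Remark}

\subsection{Computing approximate stationary solutions}
The method uses the quantities
\[
\Psi(t):=\frac\e4\,t+\Lambda t^r,\qquad R:=\Big(\frac{\e}{4\Lambda}\Big)^{1/\nu},\qquad\mu_j:=2-2^{-j},\qquad R_j:=2^{-j-r-4-r^j}R .
\]
The radius $R$ is chosen so that $\Lambda R^\nu=\e/4$, that is, $\Psi(t)=\Lambda R^r\big(t/R+(t/R)^r\big)$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
{\bf The Sharp Regularization Method}
\begin{itemize}
\item[0.] {\bf(Initialization)} Take $x_0$ from (A2), and set $k=j=0$.
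\item[1.] {\bf(Model)} Form $\Phi_k(z):=f_{x_k}(z)+\mu_j\Psi(\|z-x_k\|)$.
\item[2.] {\bf(Step)} Find $x_{k+1}$ with $\Phi_k(x_{k+1})\le\min\{\Phi_k(x_k),\ \inf\Phi_k+\Lambda R_j^{\,r}\}$.
\item[3.] {\bf(Update)} If $\|x_{k+1}-x_k\|\le R_j$, increase $j$ by one. Increase $k$ by one and go to step~1.
\end{itemize}}}
\end{center}

Step 2 is always possible because $\Phi_k$ is bounded below. Each iteration evaluates $F$, $G$ and their derivatives up to order $\nu$ at one point.

\begin{Theorem}[\bf global convergence of order $\nu+1$]\label{main}
Let $N$ be any norm, let $X$ be any nonempty closed set, and assume {\rm(A1)} and {\rm(A2)}. For every sequence generated by the method, the following assertions hold.
\begin{itemize}
\item[(1)] The first index $K$ with $\|x_{K+1}-x_K\|\le R_0$ exists, and
\[
K\le K_*:=2^{\nu+9}\,(L_0+\rho L_1)^{1/\nu}\,\Delta\,\e^{-(\nu+1)/\nu}.
\]
\item[(2)] The sequence converges to a point $\ox$, and $\|x_{K+j}-\ox\|\le R\,2^{-r^j}$ for all $j\ge0$. In particular, for $0<\eta\le R/2$,
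\[
\|x_k-\ox\|\le\eta\qquad\mbox{whenever}\qquad k\ge K_*+\log_{\nu+1}\log_2(R/\eta).
\]
\item[(3)] The limit $\ox$ is an $(\e,\delta)$-stationary solution of \eqref{P}, with $\lambda=\rho h'(p(F(\ox)))$. Moreover,
\begin{equation}\label{ekeland}
f(\ox)\le f(z)+\frac\e2\|z-\ox\|+3\Lambda\|z-\ox\|^r\qquad\mbox{for all }z\in\R^n .
\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
Write $s_k:=\|x_{k+1}-x_k\|$. Since $\Phi_k(x_{k+1})\le\Phi_k(x_k)=f(x_k)$ and $\mu_j\ge1$, estimate \eqref{one} gives $f(x_{k+1})\le f(x_k)-\e s_k/4$. Hence
\begin{equation}\label{length}
f(x_k)\le f(x_0)\quad\mbox{for all }k,\qquad\sum_{k\ge0}s_k\le\frac{4\Delta}{\e}.
\end{equation}
Thus $K$ exists and $K\le4\Delta/(\e R_0)=2^{\nu+8}\Delta/(\e R)$. As $4\Lambda\le2L$, we have $1/R\le2(L/\e)^{1/\nu}$, which proves (1).

To prove (2), we show that a short step forces a much shorter one. Suppose that iteration $k$ uses the counter $j$ and that $s:=s_k\le R_j$. Write $x:=x_k$ and $x':=x_{k+1}$. Fix $z\in\R^n$, and put $t:=\|z-x'\|$ and $A:=\Lambda[(s+t)^r-t^r]$. Using in turn \eqref{one}, step~2 together with $\|z-x\|\le s+t$, the bound $\mu_j\ge1$, and \eqref{two} together with $\mu_j\le2$, we get
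\begin{align*}
f(x')&\le f_x(x')+\Lambda s^r\\
&\le f_x(z)+\mu_j\big[\Psi(s+t)-\Psi(s)\big]+\Lambda s^r+\Lambda R_j^{\,r}\\
&\le f_x(z)+\mu_j\Psi(t)+\mu_jA+\Lambda R_j^{\,r}\\
&\le f_{x'}(z)+\mu_j\Psi(t)+3A+\Lambda R_j^{\,r}.
\end{align*}
We have $s\le R_j\le R$, and $(t/R)^i\le t/R+(t/R)^r$ for $1\le i\le r$. Therefore
\[
A=\Lambda s^r+\Lambda R^r\sum_{i=1}^{r-1}\binom ri\Big(\frac sR\Big)^{r-i}\Big(\frac tR\Big)^i\le\Lambda R_j^{\,r}+2^r\frac{R_j}{R}\Psi(t)\le\Lambda R_j^{\,r}+2^{-j-4}\Psi(t).
\]
Combining the two estimates gives
\begin{equation}\label{key}
f(x_{k+1})\le f_{x_{k+1}}(z)+\big(\mu_j+2^{-j-2}\big)\Psi(\|z-x_{k+1}\|)+4\Lambda R_j^{\,r}\qquad\mbox{for all }z .
\end{equation}
Iteration $k+1$ uses the weight $\mu_{j+1}=\mu_j+2^{-j-1}$, and its step~2 ensures that
\[
f_{x_{k+1}}(x_{k+2})+\mu_{j+1}\Psi(s_{k+1})\le f(x_{k+1})<\infty .
\]
Comparing this with \eqref{key} at $z=x_{k+2}$ yields $2^{-j-2}\Psi(s_{k+1})\le4\Lambda R_j^{\,r}$. Since $\Psi(s_{k+1})\ge\Lambda R^\nu s_{k+1}$ and $r\ge2$,
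\[
\frac{s_{k+1}}R\le2^{j+4}\Big(\frac{R_j}R\Big)^r\le2^{\,j+4-2(j+r+4)-r^{j+1}}\le\frac{R_{j+1}}R .
\]
By induction, for every $j\ge0$, iteration $K+j$ uses the counter $j$, we have $s_{K+j}\le R_j$, and \eqref{key} holds with $k=K+j$. As $\sum_{i\ge j}R_i\le R\,2^{-r^j}$, assertion (2) follows.

Turning to (3), we combine \eqref{key} with \eqref{one} and $\mu_j+2^{-j-2}\le2$. For all $z$ and all $j\ge0$, this gives
\begin{equation}\label{almost}
f(x_{K+j+1})\le f(z)+\frac\e2\|z-x_{K+j+1}\|+3\Lambda\|z-x_{K+j+1}\|^r+4\Lambda R_j^{\,r}.
\end{equation}
Letting $j\to\infty$ and using the lower semicontinuity of $f$, we obtain \eqref{ekeland}. Likewise $f(\ox)\le f(x_0)$ by \eqref{length}. By Proposition~\ref{models}(1), $p(F(\ox))\le\delta/2$, and $f=\varphi+\rho\,h\circ p\circ F$ near $\ox$. Since $h$ is $C^1$ and $p\circ F$ is locally Lipschitz continuous,
\[
f(z)-f(\ox)=(\varphi+\lambda\,p\circ F)(z)-(\varphi+\lambda\,p\circ F)(\ox)+o(\|z-\ox\|)
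\]
with the stated $\lambda$. Now \eqref{ekeland} implies \eqref{D1}.
\end{proof}

For $\delta\le1$ and $\rho=8\Delta/\delta$, we have $K_*=O(\delta^{-1/\nu}\e^{-1-1/\nu})$. The choice $\delta=\e$ gives \eqref{rate}. The index $K$ is observed during the run, so assertion (2) also provides a stopping test.

Under a uniform version of the condition used in \cite[Theorem~3.4]{M}, the limit is exactly feasible and $\rho$ need not grow as $\e\dn0$.

\begin{Corollary}[\bf exactly feasible limits]\label{feasible}
In Theorem~\ref{main}, let $h(t)=t$ and $\e\le1$. Suppose that there are $\kappa,\ell>0$ such that, at every $x$ with $0<p(F(x))\le\delta$, the function $\varphi$ is $\ell$-Lipschitz near $x$ and $\sd p(F(x))(\nabla F(x)w)\le-1/\kappa$ for some unit vector $w$. If also $\rho>\kappa(\ell+1)$, then $\ox$ is an $(\e,0)$-stationary solution. Thus, with $\delta$ and $\rho$ fixed, the method comes within distance $\eta$ of a feasible point satisfying \eqref{D1} after $O(\e^{-(\nu+1)/\nu})+\log_{\nu+1}\log_2(R/\eta)$ iterations.
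\end{Corollary}
\begin{proof}
Here $\lambda=\rho$. If $F(\ox)\notin X$, the corresponding unit vector $w$ satisfies $\sd(\varphi+\rho\,p\circ F)(\ox)(w)\le\ell-\rho/\kappa<-1$. This contradicts \eqref{D1}.
\end{proof}

Next we ask when the iterates themselves are approximately stationary. As in \cite{M2,M}, a finite function $\varphi$ has the \emph{descent property} with constant $L_\varphi\geq0$ if
\begin{equation}\label{descent}
\varphi(z)\le\varphi(x)+\sd\varphi(x)(z-x)+\frac{L_\varphi}2\|z-x\|^2\qquad\mbox{for all }x,z .
\end{equation}
If $N$ is smooth, then $Q:=N^2/2$ is convex and differentiable, and hence $C^1$. By the uniform continuity of $\nabla Q$ on bounded sets, the modulus
\[
\omega(\tau):=\sup\Big\{\frac{Q(v+u)-Q(v)-\la\nabla Q(v),u\ra}{N(u)}\ \Big|\ N(v)\le1,\ 0<N(u)\le\tau\Big\}
\]
tends to $0$ as $\tau\dn0$. Let $B>0$ bound both the norm and the Lipschitz constant of $\nabla F$ on the ball of radius $4\Delta/\e+1$ about $x_0$. For a fixed problem, Taylor's theorem allows $B=O(\e^{-\nu})$ as $\e\dn0$.

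\begin{Theorem}[\bf finite termination for smooth norms]\label{finite}
In Theorem~\ref{main}, let $N$ be smooth, let $h$ be given by \eqref{huber}, and let $\varphi$ satisfy \eqref{descent}. Choose $\tau\in(0,1/2]$ with $\omega(\tau)\le\e/(8\rho B)$, and put
\[
t:=\min\Big\{1,\ \frac R8,\ \frac{\e}{4(L_\varphi+\rho B)},\ \frac{\delta\tau}B\Big\}.
\]
Then every iterate $x_k$ with $k\ge K_*+1+\log_{\nu+1}\log_2(R/t)$ is an $(\e,\delta)$-stationary solution, and it satisfies \eqref{D2} with $\lambda=\rho\,p(F(x_k))/\delta$.
\end{Theorem}
\begin{proof}
Write $x:=x_k$ and $k=K+j+1$. Then $R_j\le R\,2^{-r^j}\le t$. Fix a unit vector $w$, and put $z:=x+tw$ and $J:=\nabla F(x)$. By \eqref{length}, both $x$ and $z$ lie in the ball that defines $B$. By Proposition~\ref{models}(1), $p(F(x))\le\delta/2$, and so $p(F(z))\le\delta/2+Bt\le\delta$. The truncation is therefore inactive at both points.

Take $y\in P(F(x))$ and put $v:=F(x)-y$. We have $p(F(z))\le N(v+tJw)+Bt^2/2$. The function $h$ is increasing and $1$-Lipschitz, and $h(s)\le s^2/(2\delta)$ with equality for $s\le\delta$. Also $N(v/\delta)\le1$ and $N(tJw/\delta)\le\tau$. By the homogeneity of $Q$ and the definition of $\omega$,
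\[
h(p(F(z)))\le\frac{Q(v+tJw)}\delta+\frac{Bt^2}2\le h(p(F(x)))+\frac t\delta\la\nabla Q(v),Jw\ra+Bt\,\omega(\tau)+\frac{Bt^2}2 .
\]
The minimum of $(\rho/\delta)\la\nabla Q(v),Jw\ra$ over $y\in P(F(x))$ equals $\lambda\,\sd p(F(x))(Jw)$. This follows from \eqref{smoothformula} if $F(x)\notin X$, and otherwise both numbers are zero. Denote the left-hand side of \eqref{D2} by $D$. Using \eqref{descent} and the choice of $\tau$ and $t$, we obtain
\[
f(z)-f(x)\le tD+\rho Bt\,\omega(\tau)+\frac{(L_\varphi+\rho B)t^2}2\le t\Big(D+\frac\e4\Big).
\]
On the other hand, $R_j\le t$ and $\Lambda t^\nu\le\e/32$, so \eqref{almost} gives
\[
f(z)-f(x)\ge-\frac\e2t-7\Lambda t^r\ge-\frac{3\e}4t .
\]
Hence $D\ge-\e$, and \eqref{D2} follows by positive homogeneity.
\end{proof}

\begin{Example}[\bf Euclidean and $\ell_q$ norms]\label{lq}
For the Euclidean norm, $\omega(\tau)=\tau/2$. With $\delta=\e$ and $\rho=8\Delta/\e$, the number $1/t$ is bounded by a power of $1/\e$. Under the hypotheses of \cite[Theorem~4.8]{M}, the method therefore finds an approximate stationary solution in the sense of that paper in $O(\e^{-3})$ iterations. If (A1) holds with $\nu=2$, then $O(\e^{-2})$ iterations suffice. Both bounds include the dependence on $\rho$.

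Now let $N$ be the $\ell_q$ norm with $1<q\le2$. Clarkson's inequality \cite{C} states that $N(v+u)^q+N(v-u)^q\le2(N(v)^q+N(u)^q)$. Together with convexity, it gives for $v\ne0$
\[
N(v+u)-N(v)-\la\nabla N(v),u\ra\le N(v+u)+N(v-u)-2N(v)\le2N(v)^{1-q}N(u)^q .
\]
Multiplying by $N(v)$ and adding $\frac12(N(v+u)-N(v))^2\le\frac12N(u)^2$, we find that $\omega(\tau)\le3\tau^{q-1}$ for $\tau\le1$. We may thus take $\tau=\min\{1/2,(\e/(24\rho B))^{1/(q-1)}\}$. As $q\dn1$ with the other constants fixed, the bound in Theorem~\ref{finite} is $\log_{\nu+1}\frac1{q-1}+O(1)$.
\end{Example}

\begin{Remark}[\bf comments and comparison with earlier results]\label{compare}
Minimizing a regularized model in which only the inner maps are expanded is the idea of the prox-linear method and its higher-order versions \cite{CGT,LW,CGT2,NN}. The unsquared term in $\Psi$ and the form of \eqref{ekeland} come from Ekeland's variational principle \cite{E}.

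The closest result to Theorem~\ref{main} is due to Drusvyatskiy, Ioffe and Lewis \cite[Theorem~3.1 and Corollary~3.2]{DIL}. They use Ekeland's principle to show that a model step of length $s$ ends within distance $s$ of some point of slope $O(s)$. That point is not computed. To guarantee distance $\eta\le\e$, their estimates require $O(\eta^{-2})$ iterations. For convex outer functions, one can pass to a strongly convex proximal subproblem, where linear convergence \cite{DL} leads to a term $\log(1/\eta)$. Classical quadratic convergence results, such as \cite{BF}, assume sharpness and regularity. Theorem~\ref{main} needs none of these assumptions. The reason is that it aims at an approximate stationary point, and spends part of the tolerance $\e$ on the increments $\mu_{j+1}-\mu_j$, which supply the missing sharpness. The proofs of (1), (2) and \eqref{ekeland} use only \eqref{two}, \eqref{one}, lower semicontinuity and the lower bound $c$, so they apply to other composite functions as well.

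For smooth equality constraints, the quadratic penalty bounds in \cite{GG} are $\tilde O(\delta^{-2}\e^{-2})$ with first derivatives and $\tilde O(\delta^{-1}\e^{-3/2})$ with second derivatives. Under a Polyak--{\L}ojasiewicz condition they become $\tilde O(\delta^{-1}\e^{-2})$ and $\tilde O(\delta^{-1/2}\e^{-3/2})$, which are the orders of $K_*$ without that condition. For $\delta=\e$, these orders appear for nonlinear programs in \cite{BGMST}, and we do not claim them as new there. The factor $\e^{-(\nu+1)/\nu}$ is needed to find $\e$-stationary points even without constraints \cite{CDHS}.

Our bounds do not count the work inside step~2, where $\theta$, $g$ and $X$ are kept exact. For $\nu=1$ and convex $\theta$, $g$ and $X$, this step is a convex program solved to a prescribed positive accuracy. If $X$ is instead a finite union of closed convex sets, it is a finite number of such programs. In general it is a nonconvex problem, and it can be much harder than the direction search in \cite{M}. Higher derivatives cannot in general reduce the number of projections below order $\e^{-2}$ \cite{HMT}.
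\end{Remark}

\subsection{Optimality of the order of convergence}
A \emph{deterministic method of order $\nu$} produces points $x_0,x_1,\dots$, where $x_k$ is determined by the values and the derivatives up to order $\nu$ of $F$ at $x_0,\dots,x_{k-1}$. It may use full knowledge of $\varphi$, $X$, $N$ and all constants. With any fixed selection rule in step~2, our method is of this type.

Fix a $C^\infty$ function $b:\R\to[0,1]$ with $b=1$ on $[-\frac12,\frac12]$, $b=0$ outside $(-1,1)$, and $|b'|\le3$. Let $\mathcal G$ be the class of $C^\nu$ functions $\psi:\R\to\R$ such that $\psi(0)=-1$, $\frac12\le\psi'\le\frac32$, and $\psi^{(\nu)}$ is $1$-Lipschitz. The next lemma is a resisting-oracle argument of the classical kind; see \cite{NY}.

\begin{Lemma}[\bf locating a simple root]\label{root}
There is $C=C(\nu)>0$ with the following property. For every deterministic method that produces numbers $\beta_0,\beta_1,\dots$ from the values of $\psi,\dots,\psi^{(\nu)}$ at the preceding numbers, there is $\psi\in\mathcal G$ whose root $\beta_*$ satisfies $|\beta_k-\beta_*|\ge2^{-Cr^k}$ for all $k$.
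\end{Lemma}
\begin{proof}
Choose $\kappa\in(0,1/8]$ with $\kappa\max|b^{(r)}|\le1$, and put $\ell_0:=1$ and $\ell_{k+1}:=\kappa\ell_k^r$. We construct $C^\infty$ functions $\psi_k\in\mathcal G$ and numbers $c_k$ such that $\psi_k(\beta)=\beta-c_k$ on $I_k:=(c_k-\ell_k,c_k+\ell_k)$. Start with $c_0:=1$ and $\psi_0(\beta):=\beta-1$.

Given $\psi_k$, let $\beta_k$ be the number that the method produces from the data of $\psi_k$ at $\beta_0,\dots,\beta_{k-1}$. Choose $c_{k+1}=c_k\pm\ell_{k+1}$ with $|\beta_k-c_{k+1}|\ge\ell_{k+1}$, and set
\[
\psi_{k+1}(\beta):=\psi_k(\beta)-(c_{k+1}-c_k)\,b\big((\beta-c_k)/\ell_k\big).
\]
Then $\beta_k\notin I_{k+1}$. The interval $I_{k+1}$ lies in the middle half of $I_k$, where $\psi_{k+1}(\beta)=\beta-c_{k+1}$. On $I_k$ we have $|\psi_{k+1}'-1|\le3\kappa$ and $|\psi_{k+1}^{(r)}|\le1$. Outside $I_k$, and in particular at $0$, neither the value nor any derivative has changed. Hence $\psi_{k+1}\in\mathcal G$.

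The derivatives of $\psi_{k+1}-\psi_k$ of orders $0,\dots,\nu$ are uniformly $O(\ell_k)$. Thus $\psi_k$ converges, together with these derivatives, to some $\psi\in\mathcal G$ with root $\beta_*=\lim c_k$. For $i<k$, the data of $\psi$ and $\psi_k$ agree at $\beta_i$. The method applied to $\psi$ therefore produces the same numbers $\beta_k$. Finally,
\[
|\beta_k-\beta_*|\ge\ell_{k+1}-\sum_{i\ge k+2}\ell_i\ge\tfrac12\ell_{k+1}=\tfrac12\kappa^{1+r+\dots+r^k}\ge\tfrac12\kappa^{2r^k},
\]
so $C:=1+2\log_2(1/\kappa)$ works.
\end{proof}

\begin{Theorem}[\bf lower bounds]\label{lower}
Let $0<\e\le1/30$ and $0<\delta\le1$, and let $C$ be as in Lemma~\ref{root}. In each case below, for every deterministic method of order $\nu$ there is a problem \eqref{P} with the stated property. It has $n=3$, $X=\{0\}$ and a convex quadratic objective, and it satisfies {\rm(A1)} and {\rm(A2)} with $L_0=1$ and $\Delta=2$.
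\begin{itemize}
\item[(1)] If $N$ is not smooth, then every $x_k$ is at distance at least $2^{-C(\nu+1)^k}$ from every $(\e,\delta)$-stationary solution. Here $L_1$ depends only on $N$ and $\nu$.
\item[(2)] If $N$ is the $\ell_q$ norm on $\R^2$ with $1<q\le2$, then $x_k$ is not $(\e,\delta)$-stationary for any $k<\log_{\nu+1}\frac1{q-1}-\log_{\nu+1}(C+1)$. Here $L_1$ depends only on $\nu$.
\end{itemize}
\end{Theorem}
\begin{proof}
In case (1), choose $v$ with $N(v)=1$ such that $\partial N(v)$ contains distinct points $\xi_+,\xi_-$, and choose $a$ with $\la\xi_\pm,a\ra=\pm1$. Pairing with $\pm\xi_+$ and $\pm\xi_-$ gives
\begin{equation}\label{kink}
N(\alpha v+ua)\ge|\alpha|+|u|\qquad\mbox{for all }\alpha,u\in\R .
\end{equation}
In case (2), let $v:=(1,0)$ and $a:=(0,1)$. For $\psi\in\mathcal G$ and $x=(\alpha,\beta,\zeta)$, define
\[
\varphi(x):=-\alpha+\tfrac12(\zeta-1)^2,\qquad F(x):=\alpha v+\big(\psi(\beta)+b(2\zeta)\big)a,\qquad x_0:=0 .
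\]
Then $F(x_0)=0$, $\varphi(x_0)=\frac12$, and $\varphi(x)\ge-|\alpha|\ge-N(F(x))$. Hence (A2) holds with $\Delta=2$, and (A1) holds with $L_0=1$ and $L_1=N(a)(1+2^r\max|b^{(r)}|)$. The data of $F$ at $x$ are determined by $x$ and the data of $\psi$ at $\beta$. By Lemma~\ref{root}, we can choose $\psi$ so that the second coordinate $\beta_k$ of $x_k$ satisfies $|\beta_k-\beta_*|\ge2^{-Cr^k}$ for all $k$.

Let $x=(\alpha,\beta,\zeta)$ be $(\e,\delta)$-stationary. Since $\varphi$ is smooth, \eqref{D2} holds with $p=N$. The directions $w=\pm(0,-2b'(2\zeta)/\psi'(\beta),1)$ satisfy $\nabla F(x)w=0$ and $\|w\|\le13$. They give $|\zeta-1|\le13\e<\frac12$. Thus $b(2\zeta)=0$, and $y:=F(x)=\alpha v+ua$ with $u:=\psi(\beta)$.

Suppose that $u\ne0$. The directions $(1,0,0)$ and $(0,-\sgn u,0)$ give
\[
\lambda\,\sigma_y(v)\ge1-\e,\qquad-\lambda\,\sigma_y(-(\sgn u)a)\le\e/\psi'(\beta)\le2\e .
\]
It follows that $\lambda>0$ and
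\begin{equation}\label{ratio}
-\sigma_y(-(\sgn u)a)\le\tfrac12\,\sigma_y(v).
\end{equation}

In case (1), convexity and \eqref{kink} give $\sigma_y(-ua)\le N(\alpha v)-N(y)\le-|u|$. The left-hand side of \eqref{ratio} is then at least $1$, while the right-hand side is at most $\frac12N(v)=\frac12$. This contradiction shows that $u=0$. Hence every $(\e,\delta)$-stationary solution has $\beta=\beta_*$, which proves (1).

In case (2), inequality \eqref{ratio} implies $|u|^{q-1}\le\frac12|\alpha|^{q-1}\le\frac12$, because $|\alpha|\le\delta\le1$. Therefore $|\beta-\beta_*|\le2|u|\le2^{1-1/(q-1)}$, and this also holds when $u=0$. If $x_k$ is $(\e,\delta)$-stationary, we conclude that $1/(q-1)\le Cr^k+1\le(C+1)r^k$. This proves (2).
\end{proof}

\begin{Remark}[\bf comments on Theorem~\ref{lower}]
For every nonsmooth norm, including $\ell_1$ and $\ell_\infty$ with $m\ge2$, coming within distance $\eta$ of an approximate stationary solution takes at least $\log_{\nu+1}\log_2(1/\eta)-O(1)$ evaluations in the worst case. For fixed $\e$ and $\delta$, this matches Theorem~\ref{main} up to an additive term independent of $\eta$. In the same way, assertion (2) matches Example~\ref{lq} up to an additive term independent of $q$. Finally, Theorems~\ref{finite} and~\ref{lower} together show that an approximate stationary solution can be computed by a deterministic method with finitely many evaluations, for all tolerances and all problems satisfying (A1), (A2) and \eqref{descent}, if and only if the norm is Fr\'echet smooth.
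\end{Remark}

\end{document}
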